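\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{p-1}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sn}{\sum_{i=1}^n}
\newcommand{\corr}{\widehat{\mathrm{corr}}_n}
\newcommand{\Rn}{\widehat R_n(s,p)}
\newcommand{\step}[1]{\medskip\noindent\textbf{\textit{#1}}}

\title{How Large Is a Spurious Correlation?\\
An Elementary Proof of the Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

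\begin{document}
\maketitle

\begin{abstract}
Among many covariates, a few can usually be combined to fit a response that is pure noise. How good will such a fit be? Fan, Shao and Zhou answered this question with a Berry--Esseen bound for the maximum spurious correlation, which they derived from a high-dimensional coupling theorem, generic chaining and concentration inequalities for empirical processes. We give a short proof that uses none of these tools and quotes no central limit theorem. Its main step is an application of Jensen's inequality to the weights of the smooth maximum. After this step, Lindeberg's method involves only two projections of an observation at a time, and needs no truncation or maximal inequality. The bound is recovered in full, with the same powers of the sub-Gaussian norms and an absolute constant. The sparse condition number drops out of it, so the covariance matrix may be arbitrary.

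\medskip\noindent
\textit{Keywords:} Spurious correlation, Gaussian approximation, Lindeberg's method, smooth maximum.
\end{abstract}

\section{Introduction}\label{sec1}

Variable selection searches through a very large number of small models. The best of them may fit well even if no covariate is related to the response. How well must a model fit before the fit means anything? A natural benchmark is the maximum spurious correlation
\begin{equation}\label{eq1.1}
 \Rn=\sup_{|\alpha|_0=s}\corr(\varepsilon,\alpha\T X).
\end{equation}
Here $X$ is a vector of $p$ covariates, $\varepsilon$ is independent noise, $|\alpha|_0$ counts the nonzero entries of $\alpha$, and $\corr$ is Pearson's correlation in a sample of size $n$.

Early work on spurious correlation concerned single covariates [\citet{CJ11}, \citet{FGH12}]. General $s$ and dependent covariates were treated by \citet{FSZ18}, and \citet{FZ16} developed a likelihood version. The main result of \citet{FSZ18}, their Theorem~3.1, compares $\sqrt n\,\Rn$ with a Gaussian supremum $R^*(s,p)$:
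\begin{equation}\label{eq1.2}
 \sup_{t\ge0}\big|\PP\{\sqrt n\,\Rn\le t\}-\PP\{R^*(s,p)\le t\}\big|
 \le C(K_0K_1)^{3/4}n^{-1/8}\{s\,b_n(s,p)\}^{7/8}.
\end{equation}
In this bound $K_0$ and $K_1$ are sub-Gaussian norms, $b_n(s,p)=\log(\gamma_sp/s)\vee\log n$, and $\gamma_s$ is the $s$-sparse condition number of the covariance matrix. After a discretization, their proof applies the coupling inequality of \citet{CCK14}, which rests on Stein's method and Strassen's theorem. It also uses the maximal and anti-concentration inequalities of \citet{CCK15}, the concentration inequality of \citet{A08}, the chaining bound of \citet{M10} with the majorizing measure theorem, and tail bounds for self-normalized sums.

That argument can be shortened by quoting a high-dimensional central limit theorem for the discretized statistic [\citet{CCK13,CCK17}, \citet{K21}]. Such theorems are now known with optimal rates for bounded summands [\citet{CCKK26}, \citet{HC26}]. The main difficulty is then left inside the quoted theorem. In the proofs of these theorems that we know, the derivatives of a smoothed indicator are compared at points that are close in the maximum norm; see, for example, Lemma~4.3(iii) of \citet{K21}. Unbounded summands must therefore be truncated, and the discarded part needs its own estimates.

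In this paper we prove \eqref{eq1.2} from first principles. We apply Lindeberg's method to the smooth maximum, as in \citet{C05}, with the smoothing scheme of \citet{CCK13}. The simplification is that one line of Jensen's inequality, \eqref{key} below, replaces the comparison in the maximum norm. It holds for increments of any size, so nothing has to be truncated. Bounding the normalizing constant of a leave-one-out Gibbs measure in this way is familiar from spin glass theory and from the universality proof of \citet{MS22}. Our observation is that it gives the rate in \eqref{eq1.2} directly. Anti-concentration follows from one integration by parts with the same smooth maximum. A single union bound controls all the sample means and variances.

Section~\ref{sec2} fixes the setting, and Section~\ref{sec3} states the result. Section~\ref{sec4} deduces it from three short lemmas, which are proved in Appendix~\ref{appA}.

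\section{Setting, conditions, and notation}\label{sec2}

Write $\Sp$ for the unit sphere of $\R^p$, $|\cdot|_2$ for the Euclidean norm, and $\|\xi\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}(\E|\xi|^q)^{1/q}$. Correlations are unaffected by scaling, so we take the covariance matrix $\Sigma$ of $X$ to have unit diagonal. The two conditions below are those of \citet{FSZ18}.

\begin{condition}\label{c1}
We have $X=\Sigma^{1/2}U$, where $\E U=0$, $\E(UU\T)=I_p$ and $K_1=\sup_{u\in\Sp}\|u\T U\|_{\psi_2}<\infty$. Also, $\E\varepsilon=0$, $\E\varepsilon^2=1$ and $K_0=\|\varepsilon\|_{\psi_2}<\infty$.
\end{condition}

\begin{condition}\label{c2}
The noise $\varepsilon$ is independent of $U$. The observations are $\varepsilon_i$ and $X_i=\Sigma^{1/2}U_i$, where $(\varepsilon_i,U_i)$, $1\le i\le n$, are independent copies of $(\varepsilon,U)$.
\end{condition}

The supremum in \eqref{eq1.1} is taken over $\cV=\{\alpha\in\Sp:|\alpha|_0=s,\ \alpha\T\Sigma\alpha>0\}$, and a sample correlation with zero denominator is set to zero. Let $G\sim N(0,I_p)$ and $Z=\Sigma^{1/2}G$, and define
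\[
 R^*(s,p)=\sup_{\alpha\in\cV}\frac{\alpha\T Z}{(\alpha\T\Sigma\alpha)^{1/2}}.
\]
The number $\gamma_s^2\in[1,\infty]$ is the ratio of the largest to the smallest value of $\alpha\T\Sigma\alpha$ over unit vectors with $|\alpha|_0\le s$. When it is finite, the restriction $\alpha\T\Sigma\alpha>0$ is automatic.

All constants $C$ and $c$ are absolute. Both $a\lesssim b$ and $a=O(b)$ mean $|a|\le Cb$.

\section{Distribution of the maximum spurious correlation}\label{sec3}

Let $Z_{(1)}^2\le\dots\le Z_{(p)}^2$ be the squared coordinates of $Z$ in increasing order.

\begin{theorem}\label{thm}
Assume Conditions~\ref{c1} and~\ref{c2}. Let $n,p\ge2$ and $1\le s\le p$, and put $L=s\log(3epn/s)$. Then, for an absolute constant $C$,
\begin{equation}\label{eq3.1}
 \sup_{t\ge0}\big|\PP\{\sqrt n\,\Rn\le t\}-\PP\{R^*(s,p)\le t\}\big|
 \le C(K_0K_1)^{3/4}n^{-1/8}L^{7/8}.
\end{equation}
Moreover, $L\le6s\,b_n(s,p)$, so \eqref{eq1.2} holds. If $\Sigma=I_p$, the norms $K_0,K_1$ stay bounded and $s\log(pn)=o(n^{1/7})$, then
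\begin{equation}\label{eq3.2}
 \sup_{t\ge0}\big|\PP\{n\widehat R_n^2(s,p)\le t\}
 -\PP\{Z_{(p)}^2+\dots+Z_{(p-s+1)}^2\le t\}\big|\to0 .
\end{equation}
\end{theorem}

\begin{remark}
The bound \eqref{eq3.1} does not involve $\gamma_s$, and it covers exactly collinear covariates. The reason is that we discretize the unit vectors $\Sigma^{1/2}\alpha/|\Sigma^{1/2}\alpha|_2$ instead of the coefficients $\alpha$.
\end{remark}

\begin{remark}
The independence of $\varepsilon$ and $U$ enters only through $\E(\varepsilon U)=0$ and $\E(\varepsilon^2UU\T)=I_p$. It may be replaced by these two identities, in line with Remark~3.2 of \citet{FSZ18}.
\end{remark}

\begin{remark}
We do not try to improve the exponents in \eqref{eq1.2}, for which the sharper central limit theorems cited above are the appropriate tools. Apart from Taylor's formula and the inequalities of Jensen, H\"older and Markov, we take two textbook facts for granted. The unit sphere of a Euclidean space of dimension at most $s$ has an $\epsilon$-net of at most $(1+2/\epsilon)^s$ points [\citet{V12}, Lemma~5.2]. Integration by parts gives $\E\operatorname{div}V(G)=\E\{G\T V(G)\}$ for a bounded smooth map $V:\R^p\to\R^p$ with bounded first derivatives.
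\end{remark}

\section{Proofs}\label{sec4}

\subsection{Technical lemmas}

The first lemma is a form of Bernstein's inequality.

\begin{lemma}\label{lem1}
Let $(\xi_i,\zeta_i)$, $1\le i\le n$, be independent copies of $(\xi,\zeta)$, and let $B>0$ satisfy $B\ge4e\|\xi\|_{\psi_2}\|\zeta\|_{\psi_2}$. Then $\E e^{|\xi\zeta|/B}\le2$ and, for $0<r\le1$,
\[
 \PP\Big\{\Big|n^{-1}\sn\xi_i\zeta_i-\E(\xi\zeta)\Big|>4Br\Big\}\le2e^{-3nr^2}.
\]
\end{lemma}

In the next two lemmas, $L\ge1$ and $\delta>0$ are arbitrary, $\cN\subset\Sp$ is a nonempty set of at most $e^L$ points, and
\[
 M(x)=\max_{u\in\cN}u\T x .
\]

\begin{lemma}\label{lem2}
Let $Y_1,\dots,Y_n$ be independent copies of a random vector $Y$ with $\E Y=0$ and $\E(YY\T)=I_p$, and put $W=n^{-1/2}\sn Y_i$. Suppose that $B\ge2$, that $\E e^{|u\T Y|/B}\le2$ for all $u\in\cN$, and that $4BL\le\delta\sqrt n$. Then, with $\eta=B^3L^2/(\delta^3\sqrt n)$, for every $t\in\R$,
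\[
 \PP\{M(G)\le t-2\delta\}-C\eta\le\PP\{M(W)\le t\}\le\PP\{M(G)\le t+2\delta\}+C\eta .
\]
\end{lemma}

The anti-concentration bound in the last lemma is known [\citet{N03}, \citet{CCK15}]. A proof of such bounds by Gaussian integration by parts with the smooth maximum also appears in the preprint \citet{IG26}. In our version the smoothing parameter stays fixed, so no limits are needed.

\begin{lemma}\label{lem3}
Suppose that $M\ge0$ on $\R^p$. Then $\E M(G)\le\sqrt{2L}$, and $\PP\{|M(G)-t|\le3\delta\}\lesssim\delta\sqrt L$ for every $t\in\R$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm}}

Put
\[
 K=K_0K_1,\qquad \rho=K^{3/4}n^{-1/8}L^{7/8},\qquad
 \delta=\frac{\rho}{\sqrt L},\qquad r=\sqrt{\frac Ln}=\frac{\rho^4}{(KL)^3}.
\]
We may assume that $\rho\le c$ for a small absolute constant $c\le1/4$, since otherwise \eqref{eq3.1} holds with $C=1/c$. Taking $q=2$ in the definition of $\|\cdot\|_{\psi_2}$ gives $K_0^2,K_1^2\ge1/2$. Hence $K\ge1/2$ and $K_0^2,K_1^2\le2K^2$. Since $L\ge2$, we also have $KL\ge1$, and therefore
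\begin{equation}\label{small}
 n^{-1}\le r\le\rho^4,\qquad K^2r\le\rho^4,\qquad KLr\le\rho^4,\qquad K^3r\sqrt L\le\rho^3\delta .
\end{equation}

\step{Step 1: Discretization.}
For $S\subseteq\{1,\dots,p\}$ with $|S|=s$, let $E_S$ be the span of the columns of $\Sigma^{1/2}$ indexed by $S$. Let $\cT$ be the union of the unit spheres of these subspaces, and write $\|x\|_\cT=\max_{u\in\cT}u\T x=\max_{u\in\cT}|u\T x|$. The vectors $\Sigma^{1/2}\alpha/|\Sigma^{1/2}\alpha|_2$ with $\alpha\in\cV$ are dense in $\cT$, so $R^*(s,p)=\|G\|_\cT$.

Choose a $(1/n)$-net of at most $(3n)^s$ points in each sphere, and let $\cN$ be their union. Then $|\cN|\le\binom ps(3n)^s\le(ep/s)^s(3n)^s=e^L$. Each $u\in\cT$ is within $1/n$ of some $v\in\cN$ in the same subspace. The difference $u-v$ is then a multiple of a point of $\cT$, so $(u-v)\T x\le\|x\|_\cT/n$. As $n\ge2$, it follows that for all $x\in\R^p$,
\begin{equation}\label{net}
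 0\le\|x\|_\cT-M(x)\le\|x\|_\cT/n
 \qquad\text{and}\qquad 0\le\|x\|_\cT\le2M(x).
\end{equation}
Using the last inequality once in each argument gives, for any $p\times p$ matrix $A$,
\begin{equation}\label{net2}
 \max_{u,v\in\cT}|u\T Av|\le4\max_{u,v\in\cN}|u\T Av|.
\end{equation}

\step{Step 2: Sample means and variances.}
Let $W=n^{-1/2}\sn\varepsilon_iU_i$. Apply Lemma~\ref{lem1} to every pair, repetitions allowed, from the list
\[
 1,\qquad\varepsilon,\qquad u\T U\quad(u\in\cN).
\]
There are at most $4e^{2L}$ pairs, and $nr^2=L$. So all the resulting bounds hold on an event $\mathcal E$ of probability at least $1-8e^{-L}\ge1-1/n$. They extend from $\cN$ to $\cT$ by \eqref{net} and by \eqref{net2} with $A=n^{-1}\sn U_iU_i\T-I_p$. Thus on $\mathcal E$, for all $u\in\cT$ and with bars denoting sample means,
\begin{gather*}
 \bar\varepsilon=O(K_0r),\qquad u\T\bar U=O(K_1r),\qquad u\T W=O(K\sqrt L),\\
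 n^{-1}\sn\varepsilon_i^2=1+O(K_0^2r),\qquad n^{-1}\sn(u\T U_i)^2=1+O(K_1^2r).
\end{gather*}
The sample variances of $\varepsilon$ and $u\T U$ are therefore $1+O(K^2r)$. By \eqref{small}, they exceed $1/2$ if $c$ is small. Consequently,
\[
 \sqrt n\,\corr(\varepsilon,u\T U)
 =\big(u\T W-\sqrt n\,\bar\varepsilon\,u\T\bar U\big)\{1+O(K^2r)\}
 =u\T W+O(K^3r\sqrt L).
\]
On $\mathcal E$ the left side is continuous in $u\in\cT$, so its maximum is $\sqrt n\,\Rn$. By \eqref{net}, replacing $\|W\|_\cT$ with $M(W)$ costs $O(K\sqrt L/n)=O(K^3r\sqrt L)$. The total error is $O(\rho^3\delta)$ by \eqref{small}. Hence, if $c$ is small,
\begin{equation}\label{stud}
 \PP\big\{|\sqrt n\,\Rn-M(W)|>\delta\big\}\le1/n\le\rho .
\end{equation}
On the Gaussian side, \eqref{net}, Markov's inequality and Lemma~\ref{lem3} give
\begin{equation}\label{gauss}
 \PP\big\{|R^*(s,p)-M(G)|>\delta\big\}\le\frac{2\E M(G)}{n\delta}\le\frac{3r^2}{\rho}\le\rho .
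\end{equation}

\step{Step 3: Gaussian approximation.}
Take $Y=\varepsilon U$ and $B=4eK\ge2$ in Lemma~\ref{lem2}. This vector is centered with identity covariance, and Lemma~\ref{lem1} gives the required exponential moments. Furthermore,
\[
 \frac{4BL}{\delta\sqrt n}=\frac{16eKLr}{\rho}\le16e\rho^3\le1,
 \qquad
 \eta=\frac{(4e)^3K^3L^{7/2}}{\rho^3\sqrt n}=(4e)^3\rho .
\]
By Lemma~\ref{lem2}, \eqref{stud} and \eqref{gauss}, both $\PP\{\sqrt n\,\Rn\le t\}$ and $\PP\{R^*(s,p)\le t\}$ lie between
\[
 \PP\{M(G)\le t-3\delta\}-C\rho\qquad\text{and}\qquad\PP\{M(G)\le t+3\delta\}+C\rho .
\]
By Lemma~\ref{lem3}, these two numbers differ by $O(\delta\sqrt L+\rho)=O(\rho)$. This proves \eqref{eq3.1}.

Since $\log(3e)\le4\log n$ and $\gamma_s\ge1$, we have $L\le s\{\log(p/s)+5\log n\}\le6s\,b_n(s,p)$. Finally, if $\Sigma=I_p$, then $R^*(s,p)^2=\max_{|S|=s}\sum_{j\in S}Z_j^2$ is the sum of the $s$ largest $Z_j^2$. Both $\Rn$ and $R^*(s,p)$ are nonnegative and $L\lesssim s\log(pn)$, so \eqref{eq3.2} follows from \eqref{eq3.1}. \qed

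\appendix
\section{Proof of Lemmas~\ref{lem1}--\ref{lem3}}\label{appA}

\subsection{Proof of Lemma~\ref{lem1}}

Let $Q=\pm\xi\zeta/B$. By the Cauchy--Schwarz inequality and $k^k\le e^kk!$, for every integer $k\ge1$,
\[
 \E|Q|^k\le\big(2k\|\xi\|_{\psi_2}\|\zeta\|_{\psi_2}/B\big)^k\le2^{-k}k!.
\]
Summing the exponential series gives $\E e^{|Q|}\le2$ and $\E e^{rQ}\le1+r\E Q+r^2\le e^{r\E Q+r^2}$. By Markov's inequality, a sum of $n$ independent copies of $Q-\E Q$ exceeds $4nr$ with probability at most $e^{-4nr^2+nr^2}$. Adding the bounds for the two signs finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem2}}

With $\beta=L/\delta$, define the smooth maximum and its weights by
\begin{equation}\label{soft}
 F(x)=\frac1\beta\log\sum_{u\in\cN}e^{\beta u\T x},\qquad
 \pi_x(u)=\frac{e^{\beta u\T x}}{\sum_{v\in\cN}e^{\beta v\T x}} .
\end{equation}
Then $\pi_x$ is a probability distribution on $\cN$, and $M\le F\le M+\delta$. Fix a smooth function $h:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The function $f=h((F-t)/\delta)$ satisfies
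\[
 I\{M\le t\}\le f\le I\{M\le t+2\delta\}.
\]
It therefore suffices to show that $|\E f(W)-\E f(G)|\lesssim\eta$ for every $t$.

\step{Step 1: The third derivative along a line.}
Fix $x,y\in\R^p$ and let $\varphi(\theta)=\{F(x+\theta y)-t\}/\delta$. Differentiating \eqref{soft} shows that $\varphi'$, $\varphi''/L$ and $\varphi'''/L^2$ are the mean, the variance and the third central moment of $u\T y/\delta$ when $u$ is drawn from $\pi_{x+\theta y}$. We have $(h\circ\varphi)'''=h'''(\varphi)(\varphi')^3+3h''(\varphi)\varphi'\varphi''+h'(\varphi)\varphi'''$. Since $L\ge1$, H\"older's inequality gives
\begin{equation}\label{third}
 \Big|\frac{d^3}{d\theta^3}f(x+\theta y)\Big|
 \lesssim\frac{L^2}{\delta^3}\sum_{u\in\cN}\pi_{x+\theta y}(u)\,|u\T y|^3 .
\end{equation}

\step{Step 2: Freezing the weights.}
The weights in \eqref{third} depend on $y$. Jensen's inequality for $w\mapsto1/w$ replaces them by weights that do not:
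\begin{equation}\label{key}
 \pi_{x+\theta y}(u)
 =\frac{\pi_x(u)\,e^{\beta\theta u\T y}}{\sum_{v\in\cN}\pi_x(v)\,e^{\beta\theta v\T y}}
 \le\sum_{v\in\cN}\pi_x(u)\pi_x(v)\,e^{\beta\theta(u-v)\T y}.
\end{equation}
Let $0\le\theta\le n^{-1/2}$, so that $\beta\theta\le1/(4B)$. For $a\ge0$ we have $a^3\le6(4B)^3e^{a/(4B)}$. Hence, for all $u,v\in\cN$, by the Cauchy--Schwarz inequality,
\[
 \E\big\{|u\T Y|^3e^{\beta\theta(u-v)\T Y}\big\}
 \lesssim B^3\,\E e^{(|u\T Y|+|v\T Y|)/(2B)}\le2B^3 .
\]
The products $\pi_x(u)\pi_x(v)$ are nonrandom and sum to one. So \eqref{third} and \eqref{key} yield
\begin{equation}\label{third2}
 \E\Big|\frac{d^3}{d\theta^3}f(x+\theta Y)\Big|\lesssim\frac{B^3L^2}{\delta^3}
 \qquad\text{for all }x\in\R^p\text{ and }0\le\theta\le n^{-1/2}.
\end{equation}

\step{Step 3: Replacement.}
By Taylor's formula with integral remainder and \eqref{third2}, uniformly in $x$,
\[
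 \E f(x+n^{-1/2}Y)=f(x)+\frac{\Delta f(x)}{2n}+O(\eta/n),
\]
where $\Delta$ is the Laplacian. The vector $G$ meets the assumptions made on $Y$, because $\E e^{|u\T G|/B}\le(\E e^{|u\T G|})^{1/2}\le(2\sqrt e)^{1/2}<2$. The same expansion therefore holds with $G$ in place of $Y$.

Now replace $Y_1,\dots,Y_n$ in $W$, one at a time, by independent copies of $G$. Conditioning on the other $n-1$ summands shows that each replacement changes the expectation of $f$ by $O(\eta/n)$. The final sum has the law of $G$, so $|\E f(W)-\E f(G)|\lesssim\eta$. \qed

\subsection{Proof of Lemma~\ref{lem3}}

For $\lambda=\sqrt{2L}$, Jensen's inequality gives $e^{\lambda\E M(G)}\le\sum_{u\in\cN}\E e^{\lambda u\T G}\le e^{2L}$, which is the first claim.

Let $\beta$ and $F$ be as in \eqref{soft}. Because $\cN$ consists of unit vectors,
\[
 \nabla F(x)=\sum_{u\in\cN}\pi_x(u)\,u,\qquad |\nabla F|_2\le1,\qquad
 \Delta F=\beta\,(1-|\nabla F|_2^2).
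\]
Let $\ell(z)=1/(1+e^{-z})$, so that $0<\ell'\le\ell$. Put $\varphi=(F-t)/\delta$ and $V=\ell(\varphi)\nabla F$. The map $V$ is smooth and bounded, with bounded first derivatives. Since $\beta\ge1/\delta$,
\[
 \operatorname{div}V=\delta^{-1}\ell'(\varphi)|\nabla F|_2^2+\beta\,\ell(\varphi)(1-|\nabla F|_2^2)
 \ge\delta^{-1}\ell'(\varphi).
\]
Also, $x\T V(x)\le\ell(\varphi(x))M(x)\le M(x)$. Where $|M-t|\le3\delta$, we have $|\varphi|\le4$ and hence $\ell'(\varphi)\ge\ell'(4)$. Integration by parts now gives
\[
 \ell'(4)\,\PP\{|M(G)-t|\le3\delta\}
 \le\delta\,\E\operatorname{div}V(G)=\delta\,\E\{G\T V(G)\}
 \le\delta\,\E M(G)\le\delta\sqrt{2L},
\]
which is the second claim. \qed

\end{document}
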